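# Tight Smoothed Rates for MRF Energy Relaxation via Primal Diminishing Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the linear programming relaxation of energy minimization for Markov Random Fields (MRFs) whose potentials carry independent noise of magnitude $\sigma$. Worst-case guarantees for first-order methods require order $1/\varepsilon$ iterations to reach precision $\varepsilon$. In related problems noise makes such methods polynomial, and one might expect the same here.

We show that noise gains a square root and no more. On every model, a message passing algorithm that diminishes a smoothing of the *primal* objective certifies precision $\varepsilon$ after $\tilde O(1/\sqrt{\sigma\varepsilon})$ iterations in expectation, up to a factor polynomial in the model size. On three-label models of polylogarithmic size this rate is essentially optimal among methods whose messages depend stably on the potentials. Solving the relaxation exactly remains P-hard under every perturbation of small constant magnitude.

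## 1 INTRODUCTION

A most probable labeling of a pairwise MRF on a graph $\mathcal G=(\mathcal V,\mathcal E)$ is a minimizer of the energy

$$\sum_{v\in\mathcal V}\theta_v(x_v)+\sum_{uv\in\mathcal E}\theta_{uv}(x_u,x_v).\tag{1}$$

Our subject is the standard linear programming (LP) relaxation of (1), reviewed in [22]. Large instances are solved by passing messages along the edges. Accelerated smoothing schemes reach precision $\varepsilon$ in $O(1/\varepsilon)$ iterations [13, 18]; see [14] for rates of block-coordinate schemes. Linear rates are also known [2], but they depend on a condition number. This number can be exponential, since the relaxation can encode any linear program [16].

Savchynskyy, Schmidt, Kappes and Schnörr [19] proposed to let the duality gap control the amount of smoothing. They aimed at good behavior on typical instances and supported it by experiments. We ask how much easier typical instances are.

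Smoothed analysis [20] makes this question precise: an adversary chooses the instance, and then independent noise is added. Two settings have been studied.

(i) **Perturbing all data** makes linear programs well conditioned [9]. First-order methods then solve zero-sum games in $\mathrm{poly}(n,1/\sigma)\log(1/\varepsilon)$ iterations [1]. The constraints of our LP express marginalization, however, and cannot be noisy.

(ii) **Perturbing costs over an integral polytope** isolates the optimum [10] and makes belief propagation polynomial for matchings and flows [5]. These arguments use that distinct vertices are far apart. The vertices of our LP can be exponentially close.

Both settings suggest that noise makes message passing polynomial. We show that for MRFs it does not.

**Contribution.** We prove three results.

1. A gap-driven algorithm, which does not know $\sigma$, returns a primal–dual pair with gap at most $\varepsilon$ after $\tilde O(n/\sqrt{\sigma\varepsilon})$ iterations in expectation (Theorem 1). Here $n$ is the number of nodes, and degrees and label sets are taken to be bounded. Only the unary potentials need to be noisy.

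2. Every *stable* method needs $\Omega(1/\sqrt{\sigma\varepsilon})$ iterations when $\varepsilon\ll\sigma\le1/\log(1/\varepsilon)$. For small constant $\sigma$ it needs $\varepsilon^{-1/2+O(\sigma)}$ iterations (Theorem 2). Stable methods include a version of our algorithm, and gradient ascent on the smoothed dual with any prescribed temperature schedule.

3. Under every small perturbation, there is a starting point from which block-coordinate ascent with gap-driven smoothing needs exponential time to halve the gap (Proposition 1). Exact solution is P-hard under every small perturbation (Theorem 3).

The lower bounds come from one construction. It carries out a computation in the *messages*, which are of order one and therefore tolerate noise. All exponentially small numbers are kept in the *marginals*, which are fixed by the noiseless constraints.

We borrow the encoding of additions and powers of two from [16], the folding map from [3, 21], and the simulation of circuits by linear programs from [7]. Black and Xue [4] give a related negative result for parametric linear programs with a perturbed objective.

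**Paper Organization.** Section 2 fixes notation, and Section 3 presents the algorithm. Section 4 describes the construction, from which Section 5 derives the lower bounds. Section 6 states what remains open.

## 2 PRELIMINARIES

The graph has $n$ nodes, $m$ edges, maximum degree $\Delta$ and no isolated nodes. Each node has at most $K$ labels. The vector of unary potentials is $\theta_{\mathcal V}$. Norms are Euclidean unless indicated otherwise.

Let $\mu$ consist of a distribution $\mu_v$ for every node and a distribution $\mu_e$ for every edge, and put $E(\mu)=\langle\theta,\mu\rangle$. Write $\mu_{e\to v}$ for the marginal of $\mu_e$ at its end $v$. The *local polytope* $\mathcal L(\mathcal G)$ is defined by the constraints $\mu_{e\to v}=\mu_v$. The relaxation is $E^*=\min_{\mu\in\mathcal L(\mathcal G)}E(\mu)$.

**Dual Objective.** We decompose the graph into single edges and nodes. There is a message $\lambda_{e,v}$ for each end $v$ of each edge $e$. Let $(A\lambda)_v=\sum_{e\ni v}\lambda_{e,v}$, so that $\|A\|=\sqrt\Delta$. Put

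$$h(\lambda)=\sum_{e=uv}\min_{x_u,x_v}\big(\theta_e(x_u,x_v)-\lambda_{e,u}(x_u)-\lambda_{e,v}(x_v)\big),$$

$$U(\lambda)=h(\lambda)+\sum_v\min_{x_v}\,(\theta_{\mathcal V}+A\lambda)_v(x_v).\tag{2}$$

LP duality gives $\max U=E^*$. Bounding each minimum by an average shows that for every $\mu$, consistent or not,

$$U(\lambda)\le E(\mu)+\sum_{e,v}\langle\lambda_{e,v},\mu_v-\mu_{e\to v}\rangle .\tag{3}$$

Replacing the minima in (2) by log-sum-exp at temperature $\rho$ gives the usual smoothed dual $\tilde U_\rho$.

**Primal Objective and its Smoothing.** Let $\mathcal N$ be the product of the node simplices. For $\nu\in\mathcal N$, let $P(\nu)$ be the least energy of a point of $\mathcal L(\mathcal G)$ with node marginals $\nu$. This is the upper bound of [18, 19]. It is computed by solving one transportation problem per edge.

Suppose that the pairwise potentials lie in $[-1,1]$. Each transportation problem then has optimal multipliers of oscillation at most $2$ at either end. They can be shifted into the box $\Lambda=\{\|\lambda\|_\infty\le1\}$. Define

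$$\Phi_\rho(\nu,\lambda)=\langle\theta_{\mathcal V}+A\lambda,\nu\rangle+h(\lambda)-\tfrac\rho2\|\lambda\|^2,\qquad P_\rho(\nu)=\max_{\lambda\in\Lambda}\Phi_\rho(\nu,\lambda).$$

Then $P_0=P$ and $U=\min_{\nu\in\mathcal N}\Phi_0(\nu,\cdot)$. With $B=2mK$ we have $\|\lambda\|^2\le B$ on $\Lambda$, and therefore

$$P_\rho\le P\le P_\rho+\rho B/2 .\tag{4}$$

A quadratic term in the messages was used to smooth the primal in [15].

## 3 PRIMAL DIMINISHING SMOOTHING

In this section the pairwise potentials are fixed and lie in $[-1,1]$. The numbers $\theta_v(x_v)$ are independent and have densities at most $1/\sigma$. Independent noise in the pairwise potentials is covered by conditioning on it.

For given $\rho>0$, let $(\nu^*,\lambda^*)$ be a saddle point of $\Phi_\rho$ on $\mathcal N\times\Lambda$, and let $G(\nu)=P_\rho(\nu)-P_\rho(\nu^*)$.

### 3.1 GROWTH CAUSED BY NOISE

A convex function with a generic linear term grows quadratically around its minimizer, cf. [8]. We need a quantitative form of this fact.

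**Lemma 1** *Fix $\rho$. For each coordinate $i$ of $\nu$ there is a random variable $H_i\ge0$ such that $\Pr[H_i>u]\le4/(\sigma u)$ for all $u>0$, and*

$$(\nu_i-\nu_i^*)^2\le2H_i\,G(\nu)\qquad\text{for all }\nu\in\mathcal N.$$

**Proof.** Condition on all unary potentials except the $i$-th, which we call $t$. The function $f(t)=\min P_\rho$ is concave with slopes in $[0,1]$. Hence $\omega=-f''$ is a measure of total mass at most one. Put

$$H_i=\sup_{r>0}\omega([t-r,t+r])/r.$$

By the Hardy–Littlewood inequality on the line, the set of $t$ with $H_i>u$ has length at most $4/u$. This gives the tail bound.

If $H_i$ is finite, then $f$ is differentiable at $t$. For all real $r$ and all $\nu$ we have

$$f(t)+rf'(t)-H_ir^2/2\;\le\;f(t+r)\;\le\;f(t)+G(\nu)+r\nu_i .$$

Optimizing over $r$ gives $(\nu_i-f'(t))^2\le2H_iG(\nu)$. Taking $\nu=\nu^*$ shows that $f'(t)=\nu_i^*$. □

### 3.2 THE ALGORITHM

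Restarts are a standard way to exploit growth [2, 17, 23]. We restart the primal–dual iteration of Chambolle and Pock [6],

$$\begin{aligned}\nu^+&=\arg\min_{\nu'\in\mathcal N}\ \Phi_\rho(\nu',\lambda)+\|\nu'-\nu\|^2/(2\tau),\\ \lambda^+&=\arg\max_{\lambda'\in\Lambda}\ \Phi_\rho(2\nu^+-\nu,\lambda')-\|\lambda'-\lambda\|^2/(2\tau').\end{aligned}\tag{5}$$

One iteration consists of a projection onto a simplex at each node and a small quadratic program at each edge. Only node marginals and messages are stored.

Suppose $\tau\tau'\|A\|^2\le1$. By [6, Thm. 1], the average $(\bar\nu,\bar\lambda)$ of $T$ iterates started at $(\nu^0,\lambda^0)$ satisfies, for all $(\nu,\lambda)\in\mathcal N\times\Lambda$,

$$\Phi_\rho(\bar\nu,\lambda)-\Phi_\rho(\nu,\bar\lambda)\le\frac1T\Big(\frac{\|\nu-\nu^0\|^2}{\tau}+\frac{\|\lambda-\lambda^0\|^2}{\tau'}\Big).\tag{6}$$

Given a guess $\alpha$ for the growth constant, an *epoch* runs (5) with

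$$\tau=\sqrt{\frac{\rho}{4\Delta\alpha}},\qquad\tau'=\sqrt{\frac{\alpha}{4\Delta\rho}},\qquad T=\Big\lceil16\sqrt{\frac{\Delta}{\alpha\rho}}\Big\rceil$$

and returns the average. We measure progress by $D(\nu,\lambda)=\alpha\|\nu-\nu^*\|^2+\rho\|\lambda-\lambda^*\|^2$.

**Lemma 2** *If $G(\nu)\ge\alpha\|\nu-\nu^*\|^2$ on $\mathcal N$, then an epoch satisfies*

$$D(\bar\nu,\bar\lambda)\le G(\bar\nu)+\rho\|\bar\lambda-\lambda^*\|^2\le\tfrac12D(\nu^0,\lambda^0).$$

**Proof.** The first inequality is the hypothesis. For the second, apply (6) with $\nu=\nu^*$ and with the maximizer $\hat\lambda$ of $\Phi_\rho(\bar\nu,\cdot)$. By strong concavity, the left side of (6) is at least $G(\bar\nu)+\frac\rho2\|\bar\lambda-\lambda^*\|^2$. For the same reason,

$$\tfrac\rho2\|\hat\lambda-\lambda^*\|^2\le\Phi_\rho(\bar\nu,\hat\lambda)-\Phi_\rho(\bar\nu,\lambda^*)\le G(\bar\nu).$$

The right side of (6) is therefore at most

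$$\tfrac18\big(\alpha\|\nu^*-\nu^0\|^2+\rho\|\hat\lambda-\lambda^0\|^2\big)\le\tfrac14D(\nu^0,\lambda^0)+\tfrac12G(\bar\nu).$$

Rearranging proves the claim. □

As in [19], the duality gap decides when the smoothing is diminished. Here it also reveals when $\alpha$ is too large.

**Algorithm 1** Primal diminishing smoothing.

- Given: precision $\varepsilon$.
- Initialize: $\nu$ uniform, $\lambda=0$, $\rho=\alpha=1$.
- Iterate (one *round*):
  1. Run $8+3\log_2(1/\rho)$ consecutive epochs.
  2. **If** $P(\nu)-U(\lambda)\le\varepsilon$, **return** $(\nu,\lambda)$.
  3. **If** $P(\nu)-U(\lambda)\le\rho B$, **then** $\rho:=\rho/4$, **else** $\alpha:=\alpha/4$.

**Theorem 1** *For $\sigma,\varepsilon\in(0,1]$, the expected number of iterations (5) performed by Algorithm 1 is*

$$O\Big(K\sqrt{\frac{\Delta mn}{\sigma\varepsilon}}\;\log^2\frac{2mK}{\varepsilon}\Big).$$

*The bound remains true if each round starts at an arbitrary point of $\mathcal N\times\Lambda$.*

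**Proof.** Supergradients of $U$ consist of $2m$ differences of distributions, so $U$ is $2\sqrt m$-Lipschitz. Also $P_\rho(\nu^*)=U(\lambda^*)-\frac\rho2\|\lambda^*\|^2\le U(\lambda^*)$. Together with (4) this gives

$$P(\nu)-U(\lambda)\le\rho B/2+G(\nu)+2\sqrt m\,\|\lambda-\lambda^*\| .\tag{7}$$

At the start of a round, $D\le2n+4B\le6B$. Suppose the hypothesis of Lemma 2 holds. Then the round ends with $G+\rho\|\lambda-\lambda^*\|^2\le\rho^3B/32$, and the right side of (7) is at most $(\frac12+\frac1{32}+\frac14)\rho B<\rho B$. Hence $\alpha$ is decreased only when that hypothesis fails.

The parameter $\rho$ is decreased only when $\rho B>\varepsilon$. It therefore ranges over a fixed set of $q=O(\log(2B/\varepsilon))$ values, all at least $\varepsilon/(4B)$. Let $H$ be the sum of the variables $H_i$ of Lemma 1 over all coordinates and all these values of $\rho$. The hypothesis of Lemma 2 holds whenever $\alpha\le1/(2H)$. Consequently $1/\alpha\le1+8H$ throughout the run.

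Up to rounding, the epoch length doubles from each round to the next. So the total number of iterations is

$$O\Big(q\sqrt{\Delta B(1+H)/\varepsilon}\Big).$$

It remains to bound $\mathbb E\sqrt H$. The sum $H$ has at most $N=qnK$ terms. Let $r=1-1/\log(8N)$, which lies in $[\frac12,1)$. Lemma 1 gives $\mathbb E(\sigma H_i/4)^r\le1/(1-r)$. Subadditivity of $u\mapsto u^r$ and Jensen's inequality yield

$$\mathbb E\sqrt{\sigma H/4}\le\big(N\log(8N)\big)^{1/(2r)}\le e^2\sqrt{N\log(8N)} .$$

Substituting this bound completes the proof. □

## 4 NOISE-TOLERANT CIRCUITS

**Circuits.** Fix an integer $\ell\ge1$ and put $g=2-2^{-\ell}$. A *circuit* has gates $j=0,\dots,k$. Gate $j$ has its own set $I_j$ of one or two *branches*, with $I_0=\{0\}$. Its value is

$$y_j(b)=\max_{i\in I_j}\Big(b_i+\sum_{j'<j}a_{ij'}\,y_{j'}(b)\Big).\tag{8}$$

The weights lie in $\{0,\pm1,\pm2,\pm g\}$ and the biases in $[-2,2]$. Each gate reads at most two gates and is read by at most two gates.

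Each gate also has a *mass* $w_j$. The masses are strictly decreasing powers of two with

$$w_0=2^{-\ell-5},\qquad 4\sum_{j'\text{ reads }j}w_{j'}\le w_j .\tag{9}$$

We will encode the following linear program, whose dual constraints are the inequalities implicit in (8):

$$\min_{p\ge0}\,-\langle b,p\rangle\quad\text{s.t.}\quad Q_j(p):=\sum_{i\in I_j}p_i-\sum_ia_{ij}p_i-w_j=0\quad\text{for all }j.\tag{10}$$

**Elementary Equations.** We add auxiliary variables to the $p_i$. We then express (10) by equations of the forms $z=1$, $z=z'$ and $z+z'=z''$, each in distinct variables.

- A variable $z$ is doubled by $z'=z$, $z+z'=z''$. It is halved by $z'=z''$, $z'+z''=z$.
- One chain of halvings, starting from $z=1$, produces $\frac12$ and all the masses.
- The product $gp_i$ is the solution $z$ of $z+2^{-\ell}p_i=2p_i$, where $2^{-\ell}p_i$ comes from a chain of halvings.
- Each constraint $Q_j=0$ is written as an equality of two sums with positive coefficients, with $w_j$ on the right. Each sum has at most six terms. We compute both sums and equate the results by a *closing equation*. For $j=k$ we first add $\frac12$ to both sums.
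- An *amplifier* doubles $p_0$ a total of $\ell$ times. Its variables are used nowhere else.

There are $O((k+1)\ell+\log(1/w_k))$ equations, and each variable occurs in a bounded number of them.

Let $z$ be an assignment to all variables, $p$ its restriction to the branches, and $r(z)$ the vector of residuals of all elementary equations. Let $\hat z(p)$ be the unique extension of $p$ that satisfies the non-closing equations. It is affine in $p$.

Outside the amplifier, a change in one variable or one residual enters a bounded number of halving chains. It decays geometrically along each chain. Apart from the chains, each affected variable influences only a bounded number of others, with bounded coefficients. Moreover, $Q_j(p)$ is the residual of the $j$-th closing equation at $\hat z(p)$. Hence, for an absolute integer constant $C_1$,

$$\|\partial\hat z/\partial p_i\|_1\le C_1,\qquad\|z-\hat z(p)\|_1\le C_1\|r(z)\|_1,\qquad\|Q(p)\|_1\le C_1\|r(z)\|_1,\tag{11}$$

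where the first two norms omit the amplifier. With the amplifier included, the first bound for $i=0$ and the second bound hold with $2^\ell C_1$ in place of $C_1$.

**The Model.** Each variable becomes a node with labels $\{0,1\}$. Label $1$ of the node $p_i$ has potential $-b_i$.

Each equation becomes a node whose labels are its $0/1$ solutions. There are at most three of these. They are affinely independent, and their convex hull is the solution set of the equation in the unit cube. The equation node is joined to each of its variables by an edge of potential $W=4C_1+3$ on disagreeing label pairs. All other potentials are zero.

The *probe edge* $e^*$ joins the last closing equation to its right-hand variable $v^*$. Put

$$\pi(\lambda)=\lambda_{e^*,v^*}(0)-\lambda_{e^*,v^*}(1).$$

The next lemma says that noise only shifts the biases, and that good messages must evaluate the shifted circuit.

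**Lemma 3** *There is an absolute constant $C_0$ with the following property. Let $C_02^\ell\sigma\le1$. Suppose that all gate values lie in $[-4,4]$ for every bias vector $b'$ with*

$$|b_0'-b_0|\le C_02^\ell\sigma,\qquad|b_i'-b_i|\le C_0\sigma\quad(i\ne0).\tag{12}$$

*Add an arbitrary number from $[-\sigma,\sigma]$ to every entry of every potential. Then there is a vector $b'$ satisfying (12) such that the following hold with $y=y(b')$.*

*(a) The shift $b'-b$ does not depend on $b$. The noise $\xi^*$ on label $1$ of the last amplifier variable enters it only through a term $-2^\ell\xi^*$ in $b_0'$.*

*(b) For every optimal $\mu$, the branch marginals $p$ satisfy $Q(p)=0$. They vanish on all branches that do not attain the maximum in (8).*

*(c) Some optimal $\mu$ gives mass at least $\frac14$ to each of the two agreeing label pairs of the probe edge.*

*(d) For all $\lambda$, $\;E^*-U(\lambda)\ge w_k\,|y_k-\pi(\lambda)|$.*

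**Proof.** *Effect of the noise.* Consider a label of an equation node. Add the noise of this label to the noise of the agreeing pairs on its edges. The total has absolute value at most $4\sigma$. Interpolate these totals by an affine function $\psi$ of the equation's variables. For a sum we use the two summands as arguments, and for an equality its left-hand variable. The coefficients of $\psi$ are at most $8\sigma$ in absolute value.

Let $\mu\in\mathcal L(\mathcal G)$, and let $z$ collect the marginals of label $1$ at the variable nodes. Fix an equation, and let $d$ be the total mass of disagreeing pairs on its edges. The mean label of the equation node solves the equation and is within $\ell_1$-distance $d$ of the corresponding entries of $z$. So the residual of the equation is at most $d$ in absolute value. The node and its edges contribute at least $\psi(z)+(W-10\sigma)d$ to the energy. Summing over the equations gives

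$$E(\mu)\ge F(z)+(W-10\sigma)\|r(z)\|_1,\qquad F(z)=-\langle b,p\rangle+\Xi(z).\tag{13}$$

Here $\Xi$ is the sum of all functions $\psi$ and of the noise at the variable nodes. It is affine, with coefficients bounded by $C_2\sigma$ for an absolute constant $C_2\ge10$.

Put $C_0=C_1C_2$, and define $b'$ and $c_0$ by $F(\hat z(p))=c_0-\langle b',p\rangle$. Then (12) follows from (11), and (a) follows from the definition.

*Lower bound on the energy.* For $i\in I_j$ let $s_i=y_j-b_i'-\sum_{j'}a_{ij'}y_{j'}$. By (8), $s_i\ge0$. With $V=c_0-\langle w,y\rangle$, expanding $\langle s,p\rangle$ gives the identity

$$F(\hat z(p))=V+\langle s,p\rangle-\langle y,Q(p)\rangle .\tag{14}$$

By (11), $|F(z)-F(\hat z(p))|\le\|r(z)\|_1$ and $|\langle y,Q(p)\rangle|\le4C_1\|r(z)\|_1$. Since $10\sigma\le1$, inequality (13) becomes

$$E(\mu)\ge V+\langle s,p\rangle+\|r(z)\|_1 .\tag{15}$$

*Matching points.* Let $|t|\le w_k$. We define $p^t$ backwards, using one maximizing branch of each gate. At gate $k$ this branch receives $w_k+t$. At gate $j<k$ it receives $w_j+\sum_ia_{ij}p_i^t$, which lies in $[0,2w_j]$ by (9) and induction. Then $\langle s,p^t\rangle=0$, $Q_k(p^t)=t$, and all other $Q_j(p^t)$ vanish.

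The vector $\hat z(p^t)$ lies in the unit cube by the choice of $w_0$. It satisfies every equation except possibly the last closing one.

Let $\mu^t$ give every node the distribution whose mean is prescribed by $\hat z(p^t)$. For the last closing equation, use the value of its left-hand variable. On every edge, let $\mu^t$ copy the distribution of the equation node onto the agreeing pairs. Then

$$E(\mu^t)=F(\hat z(p^t))=V-ty_k .$$

The only inconsistency in $\mu^t$ is $\mu^t_{e^*\to v^*}(1)-\mu^t_{v^*}(1)=t$.

For $t=0$ the point is feasible, so $E^*=V$, and (15) yields (b). The probe edge of $\mu^0$ has masses $\frac12\pm w_k$, which gives (c). Finally, (3) gives $U(\lambda)\le V-ty_k+t\pi(\lambda)$. Taking $t=\pm w_k$ proves (d). □

## 5 LOWER BOUNDS

The *folding circuit* is

$$y_0=\tfrac12,\qquad y_j=\max(gy_{j-1}-1,\;1-gy_{j-1}),\qquad w_j=4^{-j}w_0 .$$

Put $\kappa=2^{-\ell}/4$ and assume $C_0\sigma\le\kappa$. Under (12) we have $y_0\in[\frac14,\frac34]$. Since $g=2-4\kappa$, every $y\in[-\kappa,1+3\kappa]$ satisfies $|gy-1|\le1+2\kappa$. Hence all gate values stay in $[-\kappa,1+3\kappa]$, and Lemma 3 applies.

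Each gate splits a linear piece into at most two. As a function of $b'_0$, the output $y_k$ therefore has at most $2^k$ linear pieces, each of slope $\pm g^k$.

### 5.1 STABLE METHODS

**Theorem 2** *There are absolute constants $c,C>0$ such that the following holds for every integer $M\ge1$, every $\sigma\le c$ and every $\varepsilon\le c\sigma M$. There is a model with $O(M\log\frac1\sigma\log\frac M\varepsilon)$ nodes, at most three labels, and degrees and potentials bounded by $C$, which has this property.*

*Add independent noise, uniform on $[-\sigma,\sigma]$, either to all potentials or to the unary ones only. Let $\theta\mapsto\lambda(\theta)$ be any measurable map that is $L$-Lipschitz in $\theta_{\mathcal V}$, where*

$$L\le\frac c\sigma\Big(\frac{\sigma M}{\varepsilon}\Big)^{1/2-C\sigma}.\tag{16}$$

*Then $\Pr[E^*-U(\lambda(\theta))\le\varepsilon]\le4^{-M}$.*

**Proof.** Let $\ell\ge1$ be the largest integer with $C_0\sigma\le2^{-\ell}/4$. Let $k\ge0$ be the largest integer with $(8/g)^k\le\sigma M/(800\varepsilon)$. Take $M$ disjoint copies of the model of the folding circuit.

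Put $S=2^\ell g^k$. We have $2^\ell=\Theta(1/\sigma)$ and $\log g/\log(8/g)=\frac12-O(\sigma)$. For suitable $c$ and $C$, condition (16) therefore implies $L\le S/3$.

Condition on all noise except the vector $\xi\in[-\sigma,\sigma]^M$ formed by the entries $\xi^*$ of the copies. Let $\Gamma(\xi)\in\mathbb R^M$ collect the differences $y_k-\pi(\lambda(\theta))$ of the copies. Both $E^*$ and $U$ are sums over the copies. By Lemma 3(d), precision $\varepsilon$ forces $\|\Gamma(\xi)\|_1\le\varepsilon/w_k$.

By Lemma 3(a), the cube splits into at most $2^{kM}$ boxes on which the vector of outputs is affine in $\xi$. On each box its matrix is diagonal with entries $\pm S$. The vector of probe values is $\sqrt2L$-Lipschitz, and $\sqrt2L\le S/2$. So on each box $\Gamma$ expands all distances by a factor of at least $S/2$.

The successful part of a box is thus the image of a subset of an $\ell_1$-ball of radius $\varepsilon/w_k$ under a $(2/S)$-Lipschitz map. Its volume is at most

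$$\Big(\frac2S\Big)^M\frac{(2\varepsilon/w_k)^M}{M!}\le\Big(\frac{4e\,\varepsilon}{Sw_kM}\Big)^M .$$

We sum over the boxes, divide by $(2\sigma)^M$, and use $Sw_k=(g/4)^k/32$. The probability of success is at most

$$\Big(\frac{64e\,\varepsilon\,(8/g)^k}{\sigma M}\Big)^M\le4^{-M}.\qquad\square$$

**From Sensitivity to Iterations.** Call a method *stable* if, when it stops within $T$ iterations, its messages are given by one of $2^{\mathrm{polylog}(T/\varepsilon)}$ fixed maps, each $O(T)$-Lipschitz in $\theta_{\mathcal V}$. The choice among these maps may depend on the perturbed potentials in any way.

Apply Theorem 2 with $M=\mathrm{polylog}(1/\varepsilon)$ and take a union bound over the maps. With high probability, a stable method then needs

$$T=\Omega\big(\sigma^{-1}(\sigma/\varepsilon)^{1/2-C\sigma}\big)$$

iterations on a model of size $\mathrm{polylog}(1/\varepsilon)$. For $\sigma\le1/\log(1/\varepsilon)$ this is $\Omega(1/\sqrt{\sigma\varepsilon})$, which matches Theorem 1 up to logarithms. As $\sigma$ decreases to order $\varepsilon$, it becomes the worst-case rate $1/\varepsilon$. Even if the Lipschitz constant may be any polynomial in $T$ and $n$, a power of $1/\varepsilon$ remains necessary.

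We verify stability for two methods.

(i) **Gradient ascent with diminishing smoothing.** The gradient of $\tilde U_\rho$ is $(\Delta+2)/\rho$-Lipschitz both in $\lambda$ and in $\theta_{\mathcal V}$. A step of size $\rho/(\Delta+2)$ is therefore nonexpansive in $\lambda$ and $1$-Lipschitz in $\theta_{\mathcal V}$. For every prescribed sequence of temperatures, the $T$-th iterate is $T$-Lipschitz. If instead the temperature is halved at $O(\log(1/\varepsilon))$ moments chosen from the duality gap, there are only $(T+1)^{O(\log(1/\varepsilon))}$ possible sequences.

(ii) **Algorithm 1, with every round started at the initial point.** Iteration (5) is a proximal point step in the norm given by $\|\nu\|^2/\tau+\|\lambda\|^2/\tau'-2\langle A\lambda,\nu\rangle$, and so is nonexpansive in it [12]. As $\tau\tau'\Delta=\frac14$, this form is at least half the sum of its first two terms. Changing $\theta_{\mathcal V}$ by $\delta$ therefore moves one step by at most $\sqrt{2\tau}\,\|\delta\|$ in that norm. Averaging preserves the accumulated bound. After $T$ iterations the messages differ by at most $2\sqrt{\tau\tau'}\,T\|\delta\|\le T\|\delta\|$. The last round is specified by one of $O(\log^2T)$ pairs $(\rho,\alpha)$.

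### 5.2 BLOCK-COORDINATE ASCENT

We do not know whether exact block-coordinate ascent is stable. It admits a separate bound from a chosen starting point.

**Proposition 1** *Take the folding circuit with $\ell=1$, whose model has $O(k+1)$ nodes, and put $\varepsilon=w_k/2$. For every perturbation of magnitude at most $1/(8C_0)$ there is a point $\lambda^0$ with $E^*-U(\lambda^0)\le2\varepsilon$ and the following property. Any sequence that starts at $\lambda^0$, changes the messages at one node per step, and keeps $E^*-U\le\eta$ needs at least $1/(16\eta)$ steps to reach precision $\varepsilon$.*

**Proof.** Raise the biases of the last gate by $1$, and let $\lambda^0$ be dual optimal for the modified model. By Lemma 3(a) and (d), $\pi(\lambda^0)=y_k+1$. The modification only lowers potentials, and by Lemma 3(b) it lowers the optimum by at most $w_k$. Hence $U(\lambda^0)\ge E^*-w_k$ in the original model.

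By Lemma 3(d), precision $\varepsilon$ requires $|\pi-y_k|\le\frac12$. So $\pi$ must move by at least $\frac12$.

For optimal $\mu$, the gap $E^*-U(\lambda)$ is the $\mu$-weighted sum of the excesses of all terms in (2) over their minima. By Lemma 3(c), the terms of the two agreeing pairs of the probe edge therefore differ by at most $4\eta$. Their difference is $\pi(\lambda)$ plus a quantity that does not involve the messages at $v^*$. Only a step at $v^*$ changes $\pi$, and such a step changes it by at most $8\eta$. □

Consider the smoothed message passing of [19], run on the decomposition (2) with nonincreasing temperatures starting from $\rho^0$. Neither an update nor a decrease of $\rho$ lowers $\tilde U_\rho$, so we may take $\eta=2\varepsilon+O(n\rho^0)$. At a duality gap of order $\varepsilon$, the rule (28) of [19] prescribes $\rho^0=O(\varepsilon/n)$. Halving the gap from this state then takes $\Omega(1/\varepsilon)=2^{\Omega(n)}$ updates, whatever the noise.

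### 5.3 ARBITRARY ALGORITHMS

Evaluating a circuit of NOR gates with fan-out at most two is P-complete [11].

**Theorem 3** *There is a constant $\sigma_0>0$ and a logarithmic-space map from such circuits, with given inputs, to three-label models of bounded degree and bounded potentials, each with a marked node. For every perturbation of magnitude at most $\sigma_0$ and every optimal $\mu$, label $1$ of the marked node has positive marginal if and only if the circuit outputs $1$.*

**Proof.** We may assume that every NOR gate has two distinct inputs and that the output gate comes last. Represent each input of the circuit by a gate with one branch, of bias $0$ or $1$. Represent the NOR of $y'$ and $y''$ by the two gates

$$u=\max(0,\,2y'+2y''-1),\qquad y=\max(0,\,1-2u).$$

Take $\ell=1$ and $w_j=8^{-j}w_0$, so that (9) holds. Choose $\sigma_0$ so that all shifts in (12) are at most $\kappa=1/32$.

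We show by induction that each $y$ is within $3\kappa$ of its truth value. If both inputs are false, the second branch of $u$ is at most $13\kappa-1$, so $|u|\le\kappa$. Then $y$ is attained only by its second branch, and $|y-1|\le3\kappa$. Otherwise $1-13\kappa\le u\le3+13\kappa$. The second branch of $y$ is then at most $27\kappa-1<-\kappa$. So $y$ is attained only by its first branch, and $|y|\le\kappa$.

All gate values lie in $[-4,4]$, so Lemma 3 applies. Mark the second branch of the last gate. By Lemma 3(b), its marginal is $w_k$ if the output is $1$, and zero otherwise. □

## 6 CONCLUSIONS

For stable message passing, noise of magnitude $\sigma$ in the potentials improves the dependence on the precision from $1/\varepsilon$ to $1/\sqrt{\sigma\varepsilon}$, and essentially no further. Diminishing a smoothing of the primal objective attains this rate on every model, with the duality gap as a certificate.

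Three questions remain open. The dependence on the model size lies between $\sqrt n$ and $n$, up to logarithms. For constant $\sigma$ the two exponents differ by $O(\sigma)$. Finally, Theorem 2 does not cover methods that may amplify perturbations exponentially. For block-coordinate ascent we have a lower bound only from a chosen starting point, and for Nesterov's scheme we have none.

## References

[1] I. Anagnostides and T. Sandholm. Convergence of log(1/ε) for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis. *NeurIPS*, 2024.

[2] D. Applegate, O. Hinder, H. Lu, and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.*, 2023.

[3] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 2001.

[4] A. E. Black and L. Xue. Any proof of polynomial Hirsch must be completely incoherent. arXiv:2607.11628, 2026.

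[5] T. Brunsch, K. Cornelissen, B. Manthey, and H. Röglin. Smoothed analysis of belief propagation for minimum-cost flow and matching. arXiv:1211.3299, 2012.

[6] A. Chambolle and T. Pock. On the ergodic convergence rates of a first-order primal–dual algorithm. *Math. Program.*, 2016.

[7] D. Dobkin, R. Lipton, and S. Reiss. Linear programming is log-space hard for P. *Inform. Process. Lett.*, 1979.

[8] D. Drusvyatskiy and A. S. Lewis. Generic nondegeneracy in convex optimization. *Proc. Amer. Math. Soc.*, 2011.

[9] J. Dunagan, D. A. Spielman, and S.-H. Teng. Smoothed analysis of interior-point algorithms: Condition number. arXiv:cs/0302011, 2003.

[10] M. P. Friedlander. Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584, 2026.

[11] R. Greenlaw, H. J. Hoover, and W. L. Ruzzo. *Limits to Parallel Computation*. Oxford University Press, 1995.

[12] B. He and X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective. *SIAM J. Imaging Sci.*, 2012.

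[13] V. Jojic, S. Gould, and D. Koller. Accelerated dual decomposition for MAP inference. *ICML*, 2010.

[14] J. N. Lee, A. Pacchiano, P. Bartlett, and M. I. Jordan. Accelerated message passing for entropy-regularized MAP inference. *ICML*, 2020.

[15] O. Meshi, M. Mahdavi, and A. Schwing. Smooth and strong: MAP inference with linear convergence. *NIPS*, 2015.

[16] D. Průša and T. Werner. Universality of the local marginal polytope. *IEEE Trans. PAMI*, 2015.

[17] V. Roulet and A. d'Aspremont. Sharpness, restart, and acceleration. *SIAM J. Optim.*, 2020.

[18] B. Savchynskyy, J. Kappes, S. Schmidt, and C. Schnörr. A study of Nesterov's scheme for Lagrangian decomposition and MAP labeling. *CVPR*, 2011.

[19] B. Savchynskyy, S. Schmidt, J. Kappes, and C. Schnörr. Efficient MRF energy minimization via adaptive diminishing smoothing. *UAI*, 2012.

[20] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM*, 2004.

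[21] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[22] T. Werner. A linear programming approach to max-sum problem: A review. *IEEE Trans. PAMI*, 2007.

[23] Y. Xu, Y. Yan, Q. Lin, and T. Yang. Homotopy smoothing for non-smooth problems with lower complexity than O(1/ε). *NIPS*, 2016.
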